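# How Many Points Force Large VC-Dimension for Bags of Halfspaces?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diochnos, Sloan and Turán showed that $d$-dimensional halfspaces have VC-dimension $\Omega(d\log r)$ on bags of size $r$ over every sufficiently large point set in general position. Their proof needs a number of points given by a tower whose height grows with $d$. We show that $2^{r^{\Theta(d)}}$ points are necessary and sufficient. More precisely, if $n$ is large in terms of $d$ and $2\le r\le\log n$, then the smallest VC-dimension over $n$ points in general position is $\Theta(\min\{d\log r,\log\log n\})$, with absolute constants. The lower bound follows from a partite Erdős–Szekeres theorem with a singly exponential bound. For the upper bound we construct $n$ points in general position such that the convex hull of any $m$ of them has at most $m\log^3 n$ faces.

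## 1 Introduction

In multiple-instance learning, which goes back to Dietterich *et al.* [5], labels are attached to bags of instances. The label of a bag records only whether one of its instances belongs to the target concept. Sabato and Tishby [14] proved that passing from instances to bags of size $r$ multiplies the VC-dimension by $O(\log r)$. For $d$-dimensional halfspaces a matching $\Omega(d\log r)$ lower bound was found by Diochnos, Sloan and Turán [6] and by Sabato and Tishby [15].

Diochnos *et al.* also proved that the lower bound does not depend on a special choice of instances: it holds over *every* sufficiently large set in general position. They compared this with the fact that halfspaces shatter every simplex. However, a simplex has only $d+1$ points, while their argument uses Ramsey's theorem to find a long sequence in which all $(d+1)$-tuples have the same orientation. Suk [17] showed that a $(d-1)$-fold exponential number of points suffices for such a sequence, and Bárány, Matoušek and Pór [2] showed that this many are needed. It is natural to ask how many points the VC-dimension bound itself requires.

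Results on convex position give partial information. By the Erdős–Szekeres theorem [8], $2^{O(r)}$ points force VC-dimension $\log r$. For $d\ge3$ the number of points was reduced by Pohoata and Zakharov [12] and by Shao [16], but convex position alone does not provide the factor $d$. In the other direction, Károlyi and Valtr [9] constructed $n$ points with only $O_d(\log^{d-1}n)$ in convex position. As a bag can be replaced by the vertices of its convex hull, the VC-dimension over their set is $O(d^2\log\log n)$ for large $n$.

In this paper we show that the number of points needed to force VC-dimension $\Omega(d\log r)$ is $2^{r^{\Theta(d)}}$. For large $n$ and $2\le r\le\log n$, the smallest VC-dimension over $n$ points is $\Theta(\min\{d\log r,\log\log n\})$. Thus one exponential replaces the tower. On the other hand, in every dimension and for all large $r$, there are $2^r$ points in general position over which the VC-dimension is at most $4\log r$.

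The singly exponential bound gives VC-dimension about $(d/4)\log r$, where [6] has about $(d/2)\log r$. We also show that, for large $d$, the value $(1/2-\varepsilon)d\log r$ is forced by a tower whose height depends only on $\varepsilon$. We do not know whether one exponential suffices for the exact constant of [6]. This and other open problems are discussed in the last section.

## 2 Preliminaries

Throughout, $d\ge2$ and logarithms are binary. Constants in $O,\Omega,\Theta$ are absolute, and those in $O_d$ may depend on $d$. A halfspace is a set $\{x\in\mathbf R^d: w\cdot x\ge\theta\}$ with $w\neq0$. A point set is in *general position* if any $d+1$ or fewer of its points are affinely independent.

An *$r$-bag over $A$* is a multiset of $r$ points of $A$. A halfspace labels a bag positive if it contains a point of the bag, and negative otherwise. Let $\mathrm{VC}_r(A)$ be the largest number of $r$-bags over $A$ on which halfspaces produce all possible labelings. Let $V_d(n,r)$ be the minimum of $\mathrm{VC}_r(A)$ over all $n$-point sets $A\subset\mathbf R^d$ in general position. By [14],

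$$\mathrm{VC}_r(A)=O(d\log r)\qquad\text{for all }A\subseteq\mathbf R^d,\ r\ge2. \tag{1}$$

For $x\in\mathbf R^d$ put $x'=(1,x)$, and write $[x_0,\dots,x_d]=\det(x_0',\dots,x_d')$. We use three standard facts (see [8, 11]).

- By Sauer's lemma, halfspaces cut out at most $(N+1)^{d+1}$ subsets of $N$ points.
- By John's theorem, a convex body of volume $v$ contains an ellipsoid of volume at least $d^{-d}v$.
- A sequence of $m^2+1$ distinct reals has a monotone subsequence of length $m+1$.

## 3 The VC-dimension of $r$-bags over $n$ points

We begin with a point set over which the VC-dimension is small. Then we prove a lower bound for arbitrary point sets, and compare the two.

### 3.1 An upper bound

The point set is obtained by repeatedly doubling every point, an idea used by Károlyi and Valtr [9]. We use $L$ doubling directions, chosen at random. In this subsection $L$ is large in terms of $d$, and

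$$h=5d+6,\qquad v=L^{-5/4}.$$

**Lemma 1.** *There are $u_1,\dots,u_L\in[0,1]^d$ such that the convex hull of any $h$ of them has volume at least $v$.*

*Proof.* Choose the points independently and uniformly. Suppose that $h$ of them have a convex hull of volume less than $v$, and take $d+1$ of these spanning a simplex $S$ of maximal volume. The others have all their barycentric coordinates with respect to $S$ at most 1. Hence they lie in a simplex determined by $S$, of volume $d^d\operatorname{vol}S<d^dv$. The probability of failure is therefore at most

$$L^h h^{d+1}(d^dv)^{h-d-1}=O_d(L^{-1/4})<1. \qquad\square$$

The next lemma limits the set of directions in which a convex set has a thin cap of large volume. It is essential that the exponent of $v$ does not depend on $d$. The proof uses the idea of combining Macbeath regions with polarity, familiar from polytope approximation (see Arya *et al.* [1]).

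**Lemma 2.** *Let $K\subseteq[-1,1]^d$ be compact and convex, and let $t>0$. Let $W$ be the set of those $w\in\mathbf R^d$ for which*

$$w\cdot x\ge-t\ \text{ for all }x\in K,\qquad \operatorname{vol}\{x\in K:w\cdot x\le t\}\ge v.$$

*Then $\operatorname{vol}W=O_d(t^d/v^2)$.*

*Proof.* Put $v_0=(2d)^{-d}v$, and let $K_0$ be the set of centers of ellipsoids of volume at least $v_0$ contained in $K$. We estimate in two ways the measure of

$$\{(w,z)\in W\times K_0: w\cdot z\le t\}.$$

Fix $w\in W$. By John's theorem, $\{x\in K:w\cdot x\le t\}$ contains a set $e+2E$, where $E$ is an ellipsoid centered at the origin with $\operatorname{vol}E\ge v_0$. Every $z\in e+E$ satisfies $z+E\subseteq e+2E$, so $z\in K_0$ and $w\cdot z\le t$. Thus the measure is at least $v_0\operatorname{vol}W$.

Now fix $z\in K_0$ and an ellipsoid $E$ centered at the origin with $z+E\subseteq K$ and $\operatorname{vol}E\ge v_0$. If $w\in W$ and $w\cdot z\le t$, then $w\cdot y\ge-2t$ for all $y\in E$. By symmetry $|w\cdot y|\le 2t$ on $E$. So $w\in2tE^\circ$, where the polar ellipsoid $E^\circ$ has volume $O_d(1/v_0)$. As $\operatorname{vol}K_0\le2^d$, the measure is $O_d(t^d/v_0)$. $\square$

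Fix vectors $u_i$ as in Lemma 1, and put

$$\lambda_0=\frac{v}{8(d+1)},\qquad \varepsilon=\frac{\lambda_0}{4d}.$$

For every $\sigma\in\{-1,1\}^L$ choose a point $p(\sigma)$ with

$$\Big\|p(\sigma)-\sum_{i=1}^L\sigma_i\varepsilon^iu_i\Big\|_\infty\le\varepsilon^{L+1},$$

so that these $2^L$ points are distinct and in general position. Call the resulting set $A_L$. If $\sigma$ and $\tau$ first differ in position $i$, and $w$ satisfies $\|w\|_\infty\le1$ and $\sigma_i\,w\cdot u_i\ge\lambda_0$, then

$$w\cdot p(\sigma)-w\cdot p(\tau)\ \ge\ 2\lambda_0\varepsilon^i-2d\sum_{l=i+1}^{L+1}\varepsilon^l\ \ge\ 2\lambda_0\varepsilon^i-4d\varepsilon^{i+1}>0. \tag{2}$$

**Lemma 3.** *Let $B_1,\dots,B_s$ be nonempty subsets of $A_L$ with $\sum_j|B_j|=m$. The shell $\{w:1/2\le\|w\|_\infty\le1\}$ can be covered by*

$$O_d\big(\min\{mL^{5/2}\log L,\ L^{5d/4}\}\big)$$

*cubes with the following property. For every cube $R$ and every $j$, at most $4^h$ points of $B_j$ maximize $w\cdot x$ over $B_j$ for some $w\in R$.*

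*Proof.* Identify the points with their sign strings, and represent each $B_j$ by a binary tree. A single string is a leaf. For a larger set, the root is labeled by the first position in which the strings do not all agree, and the two subtrees represent the strings having the two signs in that position. The positions along a path are strictly increasing.

Let $R$ be an axis-parallel cube in the shell, of side $\lambda\ge\lambda_0$, and put $t=(d+1)\lambda$. Call position $i$ *undecided* if $|w\cdot u_i|\le\lambda$ for some $w\in R$. In that case $|w\cdot u_i|\le t$ throughout $R$. At any other position $w\cdot u_i$ has constant sign on $R$, and we call the position *decided*.

A leaf $\sigma$ is a *candidate* if $\sigma_i$ equals this constant sign at every decided position $i$ on its path. If $\sigma$ is not a candidate, consider a node where the signs disagree. By (2), every leaf below the other child has a larger value of $w\cdot x$, for all $w\in R$. Thus every maximizer is a candidate.

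Say that $R$ is *crowded* for a leaf if that leaf is a candidate and its path contains at least $2h$ undecided positions. Start with the tiling of the shell by cubes of side $1/2$. As long as some cube is crowded for a leaf of one of the trees, split it into $2^d$ equal cubes.

If $R$ is crowded and $w\in R$, then at least $h$ of the vectors $u_i$ lie in $\{x\in[0,1]^d:|w\cdot x|\le t\}$. This convex set has volume at most $4t$, since $\|w\|_\infty\ge1/2$. By Lemma 1 we get $v\le4t$, that is, $\lambda\ge2\lambda_0$. Hence all cubes produced have side at least $\lambda_0$. The process therefore stops with $O_d(L^{5d/4})$ cubes, and only $O_d(\log L)$ side lengths occur.

For a final cube, the paths to candidates branch only at undecided positions, and each has fewer than $2h$ such positions. So each tree has at most $4^h$ candidates.

It remains to prove the other bound on the number of cubes. Fix a side length $\lambda$ and a leaf $\sigma$ of one of the trees, and let

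$$K=\operatorname{conv}\{\sigma_iu_i: i\text{ is on the path to }\sigma\}.$$

Suppose that $R$ has side $\lambda$ and is crowded for this leaf, and let $w\in R$. Then $\sigma_i\,w\cdot u_i\ge-t$ at every position on the path, so $w\cdot x\ge-t$ on $K$. Some $h$ undecided positions on the path have the same sign $\sigma_i$. The convex hull of the corresponding vectors $\sigma_iu_i$ has volume at least $v$ and lies in $\{x\in K:w\cdot x\le t\}$.

Thus $R$ is contained in the set $W$ of Lemma 2, which has volume $O_d(\lambda^d/v^2)$. There are at most $O_d(v^{-2})=O_d(L^{5/2})$ such cubes. Summing over the $m$ leaves and the side lengths, we find that $O_d(mL^{5/2}\log L)$ cubes are split. $\square$

**Theorem 4.** *For $n$ sufficiently large in terms of $d$, there is an $n$-point set $A\subset\mathbf R^d$ in general position such that, for every $r\ge1$,*

$$\mathrm{VC}_r(A)\le\min\{\log r+3\log\log n,\ 2d\log\log n\}.$$

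*Moreover, the convex hull of any $m\ge1$ points of $A$ has at most $m\log^3n$ faces.*

*Proof.* Let $L=\lceil\log n\rceil$, and let $A$ consist of any $n$ points of $A_L$. Apply Lemma 3 to the underlying sets of $s$ shattered $r$-bags.

After scaling, the weight vector $w$ of any halfspace lies in the shell, and the label of a bag is the label of a point maximizing $w\cdot x$ over it. So for $w$ in a given cube, the labels of all the bags are determined by the labels of a fixed set of at most $4^hs$ points. By Sauer's lemma,

$$2^s=O_d\big(s^{d+1}\min\{srL^{5/2}\log L,\ L^{5d/4}\}\big).$$

The second term of the minimum gives $s\le(5d/4)\log L+O_d(\log\log L)$. In particular $\log s=O_d(\log\log L)$. The first term now gives $s\le\log r+(5/2)\log L+O_d(\log\log L)$. Both bounds follow for large $n$, uniformly in $r$.

For the last statement, apply Lemma 3 to a single set of $m$ points. Every nonempty proper face of its convex hull is spanned by the maximizers for some $w$ in the shell. Each cube accounts for at most $2^{4^h}$ such faces, so there are $O_d(mL^{5/2}\log L)$ faces in total. $\square$

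### 3.2 Lower bound for arbitrary point sets

Call pairwise disjoint sets $X_1,\dots,X_k$ *separable blocks* if, for every choice of $x_j\in X_j$, some halfspace meets $X_1\cup\dots\cup X_k$ exactly in $\{x_1,\dots,x_k\}$. This is the only property of cyclic polytopes that the construction of [6] needs.

**Lemma 5** (See [6])**.** *If $A$ contains $k$ separable blocks of size $2^\ell$, where $\ell\ge1$, and $r\ge2^{\ell-1}$, then $\mathrm{VC}_r(A)\ge k\ell$.*

*Proof.* Index the points of each block by the subsets of $[\ell]$. For $j\in[k]$ and $i\in[\ell]$, form a bag from the points of $X_j$ whose index contains $i$, repeating a point to reach size $r$. Given a labeling, choose in $X_j$ the point indexed by the set of those $i$ for which bag $(j,i)$ is to be positive. A halfspace cutting off the chosen points produces the labeling. $\square$

When looking for separable blocks we may pass to a lower dimension. Indeed, a generic projection is injective on a given finite set and preserves general position, and halfspaces pull back to halfspaces.

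We use Matoušek's partition theorem [10], which states the following. For $2\le q<N$, any $N$ points in $\mathbf R^d$ can be partitioned into classes with sizes in $[q,2q)$, each class enclosed in a relatively open simplex, so that every hyperplane crosses $O_d((N/q)^{1-1/d})$ of the simplices. Here a hyperplane *crosses* a simplex if it meets it without containing it.

We will choose a class at random. Bukh and Vasileuski [3] used random cells of polynomial partitions for the same-type lemma, and Rubin [13] used simplicial partitions for the same purpose.

**Lemma 6.** *There is a $c=c(d)>1$ with the following property. Let $0<\eta<1$, let $q\ge d+1$ be an integer, and let $Y\subset\mathbf R^d$ be a finite set in general position with $|Y|\ge c\eta^{-d}q$. Then there is a random pair $(Q,\Delta)$, where $\Delta$ is a closed $d$-simplex and $Q$ is a $q$-subset of $Y\cap\Delta$, such that every fixed hyperplane meets $\Delta$ with probability at most $\eta$.*

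*Proof.* Apply the partition theorem. Every class has at least $d+1$ points, so all the simplices are full-dimensional. Shrink each to a closed simplex inside it which still contains its class. Choose one of the classes uniformly, and let $Q$ consist of $q$ of its points. There are more than $|Y|/(2q)$ classes, so the probability in question is $O_d((|Y|/q)^{-1/d})$. $\square$

The next lemma is a version of the Erdős–Rado argument [7], which was applied to geometric relations in [4, 17]. That argument removes the dependence of a relation on the last point of a tuple, at the cost of one exponential. By running it independently and at random in several sets, we remove the dependence on the last point *in each set*, still at the cost of one exponential.

**Lemma 7.** *There is an integer $b=b(d)$ with the following property. Let $P_1,\dots,P_k,Z$ be disjoint subsets of a linearly ordered finite set in general position in $\mathbf R^d$, where $k\le d$ and $|Z|\le d$. Let $T\ge2$ be an integer, and suppose that $|P_j|\ge T^{bT}$ for all $j$. Then there are $T$-subsets $X_j\subseteq P_j$ and points $z_j\in P_j\setminus X_j$ such that, for every $j$ and $x\in X_j$, the points $x$ and $z_j$ lie strictly on the same side of every hyperplane spanned by $d$ points of*

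$$\{y\in X_j:y<x\}\ \cup\ Z\ \cup\ \bigcup_{i\ne j}(X_i\cup\{z_i\}). \tag{3}$$

*Proof.* Put $S=3dT$, $\eta=S^{-(d+1)}$ and $\mu=\lceil2c\eta^{-d}\rceil$. For a suitable $b$ we have $(d+1)\mu^T\le T^{bT}$. Run the following process independently for each $j$.

Start with a set $Y_0\subseteq P_j$ of size $(d+1)\mu^T$. For $t=1,\dots,T$, apply Lemma 6 to $Y_{t-1}$ without its smallest element, with $q=(d+1)\mu^{T-t}$. This is possible since $|Y_{t-1}|-1\ge\mu q/2$. Call the resulting pair $(Y_t,\Delta_t)$, and let $x_t=\min Y_t$. Finally, put $X_j=\{x_1<\dots<x_T\}$, and let $z_j$ be a point of $Y_T$ other than $x_T$.

Both $x_t$ and $z_j$ belong to $\Delta_t$. Condition on the other processes and on the first $t-1$ steps of this one. This determines the set (3) for $x=x_t$, which has at most $d(T+1)+d\le S$ points. The probability that a hyperplane spanned by them meets $\Delta_t$ is at most $S^d\eta=1/S$. There are $kT<S$ pairs $(j,t)$, so with positive probability this never happens. $\square$

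We can now prove the partite Erdős–Szekeres theorem.

**Theorem 8.** *There is a $C=C(d)$ such that, for every $m\ge2$, every set of at least $2^{Cm^{4d+3}}$ points in general position in $\mathbf R^d$ contains $\lfloor(d+2)/4\rfloor$ separable blocks of size $m$.*

*Proof.* By projection we may assume that $d=2k$, and we have to find $\lceil k/2\rceil$ blocks. Put

$$M=2m^2+d+1,\qquad \delta=\frac1{2k^2M^2(d+1)^k},\qquad T=\lceil c\delta^{-d}M\rceil=O_d(m^{4d+2}).$$

For a suitable $C$ the given set contains $k$ disjoint subsets of size $T^{bT}$. Order the points arbitrarily, and apply Lemma 7 with $Z=\emptyset$ to get sets $X_j$ and points $z_j$. Then apply Lemma 6 independently to each $X_j$, with $q=M$ and $\eta=\delta$, to get random pairs $(Q_j,\Delta_j)$.

For $j\in[k]$ and distinct $x,y\in Q_j$, consider the function

$$F_{j,x,y}\big((p_i)_{i\ne j}\big)=\big[x,y,z_j,(p_i,z_i)_{i\ne j}\big].$$

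It is affine in each variable $p_i\in\mathbf R^d$. The order of the pairs is immaterial, since moving a pair of adjacent columns does not change a determinant. We claim that, with positive probability, every $F_{j,x,y}$ has a constant nonzero sign on $\prod_{i\ne j}\Delta_i$.

Choose $i\ne j$, and substitute a vertex of $\Delta_l$ for $p_l$ for every $l\ne i,j$. The result is an affine function of $p_i$, determined by the pairs $(Q_l,\Delta_l)$ with $l\ne i$. Conditioned on those pairs, the function is either constant, or has a zero in $\Delta_i$ with probability at most $\delta$. Such functions are indexed by $i$, $j$, the ranks of $x$ and $y$ in $Q_j$, and the indices of the vertices. There are thus at most $k^2M^2(d+1)^k$ of them. So with probability at least $1/2$, each has constant sign, possibly zero, on its simplex.

Fix such an outcome. Changing one vertex at a time shows that $F_{j,x,y}$ has the same sign at all tuples of vertices. Its other values on the product are convex combinations of these values, and so they have this sign as well. The sign is not zero, as is seen by taking $p_i\in Q_i$ and using general position. This proves the claim.

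Next fix $j$, and fix points $p_i\in Q_i$ for $i\ne j$. Factoring out the $d-1$ independent vectors $z_j'$ and $p_i',z_i'$ $(i\ne j)$, we obtain a linear map $\pi:\mathbf R^{d+1}\to\mathbf R^2$ with

$$F_{j,x,y}\big((p_i)_{i\neq j}\big)=\det(\pi x',\pi y').$$

The $M$ vectors $\pi x'$, $x\in Q_j$, are pairwise linearly independent. At least $m^2+1$ of them lie strictly on one side of a line through the origin. For these, the sign of the determinant is given by their angular order. Taking a monotone subsequence, we get points $y_{j,1}<\dots<y_{j,m+1}$ of $Q_j$ and a sign $\chi_j$ such that $F_{j,x,y}$ has sign $\chi_j$ for every increasing pair $x<y$ among them. By the claim this holds on all of $\prod_{i\neq j}\Delta_i$.

Do this for every $j$. Then, for all $\alpha<\beta<\gamma$ in $[m+1]$ and all $a_i\in[m]$,

$$\operatorname{sign}\big[y_{j,\alpha},y_{j,\beta},y_{j,\gamma},(y_{i,a_i},y_{i,a_i+1})_{i\ne j}\big]=\chi_j. \tag{4}$$

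Indeed, by Lemma 7 we can replace $y_{j,\gamma}$ by $z_j$, and then each $y_{i,a_i+1}$ in turn by $z_i$, without changing the sign. What remains is a value of $F_{j,y_{j,\alpha},y_{j,\beta}}$ on $\prod_{i\ne j}\Delta_i$.

There is a set $J$ of $\lceil k/2\rceil$ indices on which $\chi_j$ has a common value $\chi$. We show that the blocks $\{y_{j,1},\dots,y_{j,m}\}$, $j\in J$, are separable. Let $a_j\in[m]$ be given for $j\in J$, put $a_i=1$ for $i\notin J$, and define the affine function

$$f(x)=\chi\cdot\big[x,(y_{i,a_i},y_{i,a_i+1})_{i\in[k]}\big].$$

For $j\in J$ this function vanishes at $y_{j,a_j}$ and $y_{j,a_j+1}$. By (4) it is positive at every other $y_{j,\alpha}$, since the three points from sequence $j$ are put in increasing order by an even permutation.

The $d$ points $y_{i,a_i},y_{i,a_i+1}$ are affinely independent. So there is an affine function $g$ equal to $1$ at each $y_{i,a_i}$ and to $-1$ at each $y_{i,a_i+1}$. For small $\rho>0$, the halfspace $\{\rho g-f\ge0\}$ meets the blocks exactly in the points $y_{j,a_j}$, $j\in J$. $\square$

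### 3.3 The number of points needed

Note that $\lfloor(d+2)/4\rfloor\ge d/5$ for all $d\ge2$. Combining the two bounds gives the main results.

**Theorem 9.** *If $n$ is sufficiently large in terms of $d$, and $2\le r\le\log n$, then*

$$V_d(n,r)=\Theta\big(\min\{d\log r,\ \log\log n\}\big).$$

*The lower bound holds for every $r\ge2$.*

*Proof.* For $r\le\log n$, Theorem 4 gives $V_d(n,r)\le4\log\log n$. Together with (1) this proves the upper bound.

For the lower bound let

$$\ell=\min\Big\{\lfloor\log r\rfloor+1,\ \Big\lfloor\frac{\log\log n}{6d}\Big\rfloor\Big\},\qquad m=2^\ell.$$

For large $n$ we have $\ell\ge1$ and $Cm^{4d+3}\le C(\log n)^{11/12}\le\log n$. Theorem 8 and Lemma 5 give

$$V_d(n,r)\ge\frac{d\ell}{5}\ge\frac1{35}\min\{d\log r,\ \log\log n\}. \qquad\square$$

**Theorem 10.** *Let $0<\alpha\le1/5$. Let $N$ be the least integer such that every set $A$ of at least $N$ points in general position in $\mathbf R^d$ has $\mathrm{VC}_r(A)\ge\alpha d\log r$. If $r$ is sufficiently large in terms of $d$ and $\alpha$, then*

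$$2^{r^{\alpha^2d/4}}\le N\le2^{r^{6d}}.$$

*Proof.* For the upper bound use Theorem 8 and Lemma 5 with $\ell=\lfloor\log r\rfloor+1$. Here $m=2^\ell\le2r$, and $4d+3<6d$.

For the lower bound, note that $N$ tends to infinity with $r$, since $\mathrm{VC}_r(A)\le|A|$. So Theorem 4 applies with $n=N$, and gives

$$\log\log N\ge\max\Big\{\frac{\alpha d-1}{3},\ \frac\alpha2\Big\}\log r.$$

If $\alpha d\ge2$, the first term is at least $\alpha d/6\ge\alpha^2d/4$. Otherwise the second term is at least $\alpha^2d/4$. $\square$

In particular, any function $g(d,r)$ for which Theorem 4 of [6] holds is at least $2^{r^{d/100}}$ for large $r$.

## 4 Improving the constant

Iterating Lemma 7 brings the constant in front of $d\log r$ arbitrarily close to $1/2$ for large $d$. The number of iterations does not depend on the dimension. Write $\exp_1(x)=2^x$ and $\exp_{a+1}(x)=2^{\exp_a(x)}$.

**Theorem 11.** *Let $1\le q\le d/2$ be an integer. There is a $C=C(d)$ such that, for $r\ge2$, every set $A$ of at least $\exp_{2q+1}(Cr\log r)$ points in general position in $\mathbf R^d$ satisfies*

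$$\mathrm{VC}_r(A)\ge q\Big\lfloor\frac{d+1}{2q+1}\Big\rfloor(\lfloor\log r\rfloor+1).$$

*Proof.* Put $a=2q+1$ and $k=\lfloor(d+1)/a\rfloor$. By projection we may assume that $d+1=ak$. Let $\ell=\lfloor\log r\rfloor+1$ and $m=q2^\ell$, so that $m\ge a$.

Order $A$, divide it into $k$ nearly equal parts, and apply Lemma 7 in $a$ rounds. Each round is applied to the sets produced by the previous one, with $Z$ consisting of all the points $z_j$ produced so far. Thus $|Z|\le(a-1)k\le d$. The $a$-fold iterate of $T\mapsto T^{bT}$ at $m$ is at most $\exp_a(O_d(m\log m))$. So for a suitable $C$ we can end with sets $X_1,\dots,X_k$ of size $m$.

Consider a determinant formed by listing an increasing $a$-tuple from each of $X_1,\dots,X_k$. Without changing its sign, we can replace the largest point of each tuple by the corresponding $z_j$ of the first round. We can then replace the second largest by the $z_j$ of the second round, and so on. The final determinant does not depend on the tuples. Hence all such determinants have the same nonzero sign.

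Let $X=\bigcup_jX_j$, and let $S$ consist of $q$ points from each $X_j$. We claim that a halfspace meets $X$ exactly in $S$. Otherwise the convex hulls of $S$ and $X\setminus S$ intersect. Then there is a nontrivial relation $\sum_{x\in X}\lambda_xx'=0$, with $\lambda_x\ge0$ on $S$ and $\lambda_x\le0$ off $S$.

Divide each $X_j$ into exactly $a$ nonempty intervals, each contained in $S$ or disjoint from $S$. For such an interval $I$ let $y_I=\sum_{x\in I}|\lambda_x|x'$. If all these coefficients vanish, let $y_I=x'$ for some $x\in I$ instead. The relation shows that the $d+1$ vectors $y_I$ are linearly dependent. But by multilinearity their determinant is a nontrivial nonnegative combination of determinants of one nonzero sign. This contradiction proves the claim.

Dividing each $X_j$ into $q$ sets of size $2^\ell$ now gives $qk$ separable blocks, and Lemma 5 applies. $\square$

## 5 Further remarks and open problems

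We determined that $2^{r^{\Theta(d)}}$ points in general position are needed to force VC-dimension $\Omega(d\log r)$ for $r$-bags. Do $2^{r^{O(d)}}$ points already force the bound $\lfloor d/2\rfloor(\lfloor\log r\rfloor+1)$ of [6]? The proof of Theorem 8 does produce $\lfloor d/2\rfloor$ sequences satisfying (4). The factor 2 is lost only because their signs $\chi_j$ may differ.

Theorem 9 concerns bags of size at most $\log n$. For larger bags our results place $V_d(n,r)$ between $\Omega(\log\log n)$ and $O(\min\{\log r,\ d\log\log n\})$. This range is related to the Erdős–Szekeres problem in higher dimensions [9, 12, 16]. By Lemma 5 with $k=1$, the upper estimate is the right one provided that every $n$ points in general position contain $(\log n)^{\Omega(d)}$ points in convex position.

Finally, the constants in Theorem 9 are absolute, but $n$ is assumed to be large in terms of $d$. It would be interesting to determine $V_d(n,r)$ when $n$ is only polynomial or exponential in $d$.
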